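# Order-Optimal Position Tracking for a Switched Model of Motorless FES-Cycling Without a Reverse Dwell-Time Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a cycle is driven only by functional electrical stimulation (FES) of the quadriceps, the crank must coast through an arc of length $\delta$ in every half revolution. Bellman, Cheng, Downey, and Dixon obtained ultimately bounded tracking for an uncertain switched model of this system. They required a reverse dwell-time condition, an assumed critical velocity, and error-dependent restrictions on the desired cadence. In this paper, all three are removed. For the same model and the same signed, unconstrained input, a sliding-mode controller with a cadence floor tracks every forward trajectory with bounded cadence and acceleration. It does so from any initial state in the controlled region, provided one gain is large enough for that state. For $\delta$ bounded away from $\pi$, the ultimate position and cadence errors are $O(h^2)$ and $O(h)$, where $h=\delta/(\omega_*+\sqrt\delta)$ and $\omega_*$ is the lower limit of the desired cadence at the coasting arcs. No causal controller improves the worst-case order of the position error. When the desired cadence converges, no controller with bounded position error improves the worst-case order of the cadence error. Finally, for a known rider with dissipative joints, a bounded and possibly one-sided input, and a prescribed minimum cadence, the trajectories that can be tracked robustly with bounded error are characterized exactly.

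## I. Introduction

Cycling by FES allows people with paralyzed legs to exercise under their own muscle power. The quadriceps have little leverage near the dead points of the crank, so stimulation is turned off there, and the system alternates between controlled and uncontrolled motion. Bellman, Cheng, Downey, and Dixon [1] analyzed this alternation with switched systems methods and concluded that the tracking error is ultimately bounded. Their bound in the uncontrolled region has a finite escape time. They therefore need a reverse dwell-time (RDT) condition, which they secure by assuming a critical velocity and restricting the desired cadence in terms of the error in every cycle. The sequel [2] also obtains ultimate boundedness under conditions on the desired trajectory. Much of the later work adds an electric motor. This has led to exponential tracking [3], [4] and to treatments of saturation [5], delay [6], and cadence constraints enforced by barrier functions [7], but it leaves the motorless problem open. Outside of cycling, [8] bounds how long a position constraint survives a complete loss of actuation, and [9] treats tracking through isolated singularities of the input gain. In motorless cycling, the loss of actuation recurs indefinitely, its duration depends on the state, and it never ends if the crank stalls.

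In this paper, the sliding surface of [1] is modified by a position-dependent cadence floor and a constant ceiling, and the uncontrolled motion is estimated in terms of the crank angle. Theorem 3 gives ultimate boundedness with no RDT condition and no positive lower bound on the desired cadence, so the desired motion may even pause at a dead point. Its position bound is of second order in the coasting time, whereas the bound of [1] is at best of first order. Theorem 4 gives a matching lower bound for all causal controllers. Like [1], these two results allow an unconstrained input of either sign. Theorem 5 treats bounded and one-sided inputs for a known rider with dissipative joints, and gives necessary and sufficient conditions for robust bounded tracking above a prescribed minimum cadence. To the author's knowledge, these three results are new.

Several of the tools are borrowed. The model and stimulation pattern come from [1], the reaching argument is standard in sliding-mode control, and the floor acts as a barrier in the spirit of [7]. Propagating squared speed along a path, and doing so backward to find robustly controllable sets, comes from time-optimal path tracking [10], [11]. Extremal inputs are used for the safety of order-preserving systems in [12], and condition (30) below has the form of the burstiness constraints of [13].

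## II. Model

### A. Stationary Cycle and Rider Dynamic Model

Following [1], the crank angle $q\in\mathbb R$ satisfies

$$M(q)\ddot q+V\dot q+G(q)+\tau_d+c\dot q-P(q,\dot q)=B(q)\Omega u. \tag{1}$$

Here $M$, $V$, $G$, and $P$ describe inertial, centripetal and Coriolis, gravitational, and passive joint effects. They are locally Lipschitz in the state and $2\pi$-periodic in $q$. The damping coefficient satisfies $0<c\le\bar c$. The disturbance $\tau_d$ and the muscle gain $\Omega$ are unknown measurable signals, and $B$ is the torque transfer ratio of the stimulated leg. Signs are chosen so that a positive input $u$ drives the crank forward. The properties assumed in [1] are retained, with known positive constants.

**Property 1.** $c_m\le M\le c_M$. **Property 2.** $|V|\le c_V|\dot q|$. **Property 3.** $|G|\le c_G$. **Property 4.** $|\tau_d|\le c_d$. **Property 5.** $|B|\le c_B$. **Property 6.** $|P|\le c_{P1}+c_{P2}|\dot q|$. **Property 7.** $c_{\Omega1}\le\Omega\le c_{\Omega2}$. **Property 8.** $\frac12\dot M=V$.

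Signals $(\tau_d,\Omega)$ that satisfy Properties 4 and 7 are called admissible.

### B. Switched System Model

A leg is stimulated only where its torque transfer ratio exceeds a constant $\varepsilon>0$. The uncontrolled and controlled regions are thus

$$\mathcal Q_u\triangleq\bigcup_{n\in\mathbb Z}\left[m_n-\tfrac\delta2,\ m_n+\tfrac\delta2\right],\qquad \mathcal Q_c\triangleq\mathbb R\setminus\mathcal Q_u,$$

where $m_n=m_0+n\pi$ and $0<\delta<\pi$. The function $B$ is piecewise continuous and $2\pi$-periodic, with $B=0$ on $\mathcal Q_u$ and $B>\varepsilon$ on $\mathcal Q_c$. Dividing (1) by $M$ gives

$$\ddot q=f+gu,\qquad g=0\ \text{ on }\mathcal Q_u,\qquad g\ge g_0\triangleq\frac{\varepsilon c_{\Omega1}}{c_M}\ \text{ on }\mathcal Q_c, \tag{2}$$

where $f=f(q,\dot q,\tau_d)$ satisfies

$$|f|\le\phi(|\dot q|),\qquad \phi(x)\triangleq\frac{c_Vx^2+(\bar c+c_{P2})x+c_G+c_d+c_{P1}}{c_m}. \tag{3}$$

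Solutions under discontinuous feedback are understood in the sense of Filippov [14]. All upper bounds below hold for every such solution.

## III. Control Development

### A. Open-Loop Error System

For a desired angle $q_d$ and any $\alpha>0$, let

$$e_1\triangleq q_d-q,\qquad e_2\triangleq\dot e_1+\alpha e_1,\qquad z\triangleq[e_1\ \ e_2]^T.$$

The following assumption holds throughout.

**Assumption 1.** The desired cadence $\dot q_d$ is Lipschitz, with $0\le\dot q_d\le\bar\omega$ and $|\ddot q_d|\le A$ for known constants $\bar\omega$ and $A$. Also, $q_d(t)\to\infty$.

Since $|\frac{d}{dt}\dot q_d^2|\le2A\dot q_d$, any two times $t,t'$ satisfy

$$|\dot q_d(t)-\dot q_d(t')|\le\sqrt{2A\,|q_d(t)-q_d(t')|}. \tag{4}$$

For large $n$, let $\omega_n$ be the value of $\dot q_d$ when $q_d=m_n$, and define

$$\omega_*\triangleq\liminf_{n\to\infty}\omega_n,\qquad h\triangleq\frac{\delta}{\omega_*+\sqrt\delta}\le\sqrt\delta. \tag{5}$$

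The design uses the function

$$H(x)\triangleq\int_0^x\frac{y\,dy}{\phi(y)}. \tag{6}$$

Because $\phi$ is positive, increasing, and quadratic, $H$ is an increasing bijection of $[0,\infty)$, and

$$\frac{y^2-x^2}{2\phi(y)}\le H(y)-H(x)\le\frac{y^2-x^2}{2\phi(0)},\qquad 0\le x\le y. \tag{7}$$

Define three speeds $w<\bar w<W$ by

$$H(w)=2\delta,\qquad H(\bar w)=H(\bar\omega+1)+2\pi,\qquad H(W)=H(\bar w)+\pi. \tag{8}$$

Only $w$ depends on $\delta$, and (7) gives $4\phi(0)\delta\le w^2\le4\phi(W)\delta$. The cadence floor is

$$\rho(q)\triangleq w\max\left\{0,\ 1-\frac{\operatorname{dist}(q,\mathcal Q_u)}{\ell}\right\},\qquad \ell\triangleq\min\left\{\delta,\frac{\pi-\delta}{4}\right\}, \tag{9}$$

which has Lipschitz constant $L\triangleq w/\ell$. The commanded cadence $\nu\in[0,\bar w]$ and the sliding variable $s$ are given by

$$\mu\triangleq\min\{\dot q_d+\alpha e_1,\ \bar w\},\qquad \nu\triangleq\max\{\mu,\ \rho(q)\},\qquad s\triangleq\nu-\dot q. \tag{10}$$

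When neither the floor nor the ceiling is active, $s$ equals the sliding variable $e_2$ of [1]. The open-loop error system is

$$\dot e_1=\dot q_d-\nu+s,\qquad \dot s=\dot\nu-f-gu. \tag{11}$$

### B. Closed-Loop Error System

In $\mathcal Q_c$, the input is designed as

$$u\triangleq g_0^{-1}\big[\phi(|\dot q|)+A+\alpha|\dot e_1|+L(w+|s|)+k\big]\operatorname{sgn}(s), \tag{12}$$

where $k>0$ is a control gain. By (2) and (3), whenever $q\in\mathcal Q_c$ and $s\ne0$,

$$\operatorname{sgn}(s)\,\ddot q\ge A+\alpha|\dot e_1|+L(w+|s|)+k \tag{13}$$

almost everywhere (a.e.).

## IV. Stability Analysis

Fix $\bar\delta$ with $\delta\le\bar\delta<\pi$. In this section, $C,C_1,C_2$ denote constants that depend only on $\phi$, $\bar\omega$, $A$, $\alpha$, and $\bar\delta$. The value of $C$ may change between occurrences.

**Theorem 1.** *If $q\in\mathcal Q_c$ on $(t',t)$, then under (12)*

$$|s(t)|\le\max\{0,\ |s(t')|-k(t-t')\}. \tag{14}$$

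*During this time, $\dot q$ cannot leave any closed interval that contains $[0,\bar w]$.*

*Proof:* The function $\nu$ is locally absolutely continuous in time. At almost every time, either $\dot\nu=\dot\mu$, or $\nu=\rho$ and $\dot\nu=\frac{d}{dt}\rho(q)$. In the first case, $|\dot\nu|\le A+\alpha|\dot e_1|$. In the second case,

$$|\dot\nu|\le L|\dot q|=L|\rho-s|\le L(w+|s|).$$

Hence (13) gives $\frac{d}{dt}|s|\le-k$ a.e. on $\{s\ne0\}$, which proves (14). Since $0\le\nu\le\bar w$, (13) also gives $\ddot q>0$ when $\dot q<0$ and $\ddot q<0$ when $\dot q>\bar w$. ∎

**Theorem 2.** *Suppose the crank is in an arc of $\mathcal Q_u$ with velocity $v>0$, where $H(v)>\delta$. Then, under every admissible disturbance, it moves forward to the end of that arc in finite time, and throughout this motion*

$$|H(\dot q)-H(v)|\le\delta. \tag{15}$$

*Proof:* While the crank is in the arc and $\dot q>0$,

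$$\left|\frac{d}{dt}H(\dot q)\right|=\frac{\dot q\,|f|}{\phi(\dot q)}\le\dot q.$$

The distance traveled is at most $\delta$, so integration gives (15). Thus $\dot q$ stays between two positive constants until the crank leaves the arc. ∎

*Remark 1.* The estimate (15) has no finite escape time and does not involve the tracking error. It also supplies an explicit velocity, $H^{-1}(\delta)$, above which a crossing is guaranteed.

Let $q(0)\in\mathcal Q_c$ and $W_0\triangleq\max\{|\dot q(0)|,\bar w\}$. The gain conditions are

$$k\ge\frac{4W^2}{\pi-\delta},\qquad k>\frac{2W_0^2}{\operatorname{dist}(q(0),\mathcal Q_u)}. \tag{16}$$

The second condition is needed only until $s$ first vanishes.

**Proposition 1.** *Under (12) and (16), every solution exists for all $t\ge0$ and reaches $s=0$ before leaving its initial arc. From then on $0\le\dot q\le W$, and the crank crosses every later arc of $\mathcal Q_u$.*

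*Let $t_n$, $v_n$, and $\Delta_n$ be the entry time, entry velocity, and crossing time for the arc centered at $m_n$, and let $I_n\triangleq[t_n,t_{n+1}]$. Then $v_n=\nu(t_n)\in[w,\bar w]$, $s=0$ on the last three quarters of the controlled arc traversed in $I_n$, and*

$$\sup_{I_n}|s|\le C\Delta_n,\qquad \int_{I_n}|s|\,dt\le C\Delta_n^2,\qquad \Delta_n\le\frac{C\delta}{v_n}\le C\sqrt\delta. \tag{17}$$

*Proof:* By Theorem 1, $|\dot q|\le W_0$ in the initial arc. Since $|s(0)|\le2W_0$, $s$ vanishes within time $2W_0/k$. By (16), the crank cannot reach $\mathcal Q_u$ in that time.

Once $s=0$, the relation $\dot q=\nu\ge0$ holds for the rest of the arc. The crank cannot stay in the arc forever, because $q_d\to\infty$ would eventually force $\nu=\bar w$. It therefore reaches the next uncontrolled arc with $v_n=\nu(t_n)\in[w,\bar w]$.

By Theorem 2 and (8), the crank crosses this arc with $0<\dot q\le W$, so $|s|\le W$ at the exit. By Theorem 1, $\dot q$ then remains in $[0,W]$, and $s$ vanishes within a distance $W^2/k\le(\pi-\delta)/4$. The argument now repeats. Each $I_n$ has length at least $\pi/W$, so $t_n\to\infty$.

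During a crossing, $H(\dot q)\ge H(v_n)-\delta\ge H(v_n)/2$. By (7),

$$\dot q^2\ge2\phi(0)H(\dot q)\ge\frac{\phi(0)}{2\phi(W)}\,v_n^2.$$

Together with $v_n\ge w\ge2\sqrt{\phi(0)\delta}$, this gives the bounds on $\Delta_n$. The floor is constant during the crossing, so $|\dot s|\le A+\alpha W+\phi(W)$ there, and $s(t_n)=0$. After the crossing, $|s|$ decreases to zero at a rate of at least $k>1$. The first two bounds in (17) follow. ∎

**Theorem 3.** *Let Assumption 1 hold, let $q(0)\in\mathcal Q_c$ with $\dot q(0)$ arbitrary, and let $k$ satisfy (16). Under (12), for all admissible $(\tau_d,\Omega)$,*

$$\limsup_{t\to\infty}|e_1|\le Ch^2,\qquad \limsup_{t\to\infty}|\dot e_1|\le Ch, \tag{18}$$

*where $C$ depends only on $\phi$, $\bar\omega$, $A$, $\alpha$, and $\bar\delta$. In particular, $z$ is ultimately bounded. After $s$ first vanishes, the crank never moves backward and $g_0|u|\le k+C$.*

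*Proof:* The last assertion follows from Proposition 1, since $L(w+|s|)\le C\delta/\ell\le C$. The bounds (18) are proved in four steps.

*Step 1: Large lags are removed.* If $e_1\ge0$, then $\nu\ge\dot q_d$, and (11) gives $\dot e_1\le|s|$. By (17),

$$e_1\le\max\{e_1(t_n),0\}+C\quad\text{on }I_n.$$

Let $R_0\triangleq\pi+\bar w/\alpha$, and suppose $e_1(t_n)\ge R_0$. On $I_n$ the crank advances by $\pi$ and $q_d$ does not decrease, so $e_1\ge\bar w/\alpha$ and $\nu\equiv\bar w$. Thus $v_n=\bar w$. By (8) and (15), $\dot q\ge\bar\omega+1$ during the crossing, and afterward $\dot q$ moves monotonically to $\bar w$. Hence $\dot e_1\le-1$ throughout $I_n$.

It follows that $e_1(t_n)<R_0$ for some $n$, and that $e_1\le R_1\triangleq R_0+C$ from that time on. Only such times are considered below.

*Step 2: A recursion for the error.* Let $\beta\triangleq\min\{\alpha,1/R_1\}$. Let $\mathcal A$ be the set of times at which $\rho(q)>\max\{\mu,0\}$. Let $\mathcal F$ be the set of times at which the crank is in the middle half of a controlled arc and $\dot q>0$. Outside $\mathcal A$, $\nu=\max\{\mu,0\}$. On $\mathcal F$, $s=\rho=0$ and $\nu=\mu$, so $\mathcal F$ and $\mathcal A$ are disjoint.

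If $e_1>0$, then $\nu-\dot q_d\ge\min\{\alpha e_1,1\}\ge\beta e_1$, so $\frac{d}{dt}|e_1|\le|s|-\beta|e_1|$.

If $e_1<0$, then $\mu=\dot q_d-\alpha|e_1|$ and

$$\frac{d}{dt}|e_1|=\dot q-\dot q_d=\nu-\dot q_d-s.$$

This is at most $\dot q$ on $\mathcal A$, at most $|s|$ outside $\mathcal A$, and equal to $-\alpha|e_1|$ on $\mathcal F$.

The derivative of $|e_1|$ vanishes a.e. on $\{e_1=0\}$. Therefore, a.e.,

$$\frac{d}{dt}|e_1|\le-\beta\,\mathbf 1_{\mathcal F}\,|e_1|+|s|+\dot q\,\mathbf 1_{\mathcal A}. \tag{19}$$

The crank covers the distance $(\pi-\delta)/2$ during $\mathcal F\cap I_n$, so this set has measure at least $(\pi-\bar\delta)/(2W)$. Define

$$\lambda\triangleq e^{-\beta(\pi-\bar\delta)/(2W)}<1,\qquad \Gamma_n\triangleq\int_{I_n}\big(|s|+\dot q\,\mathbf 1_{\mathcal A}\big)\,dt.$$

Integrating (19) yields

$$|e_1(t_{n+1})|\le\lambda|e_1(t_n)|+\Gamma_n,\qquad \sup_{I_n}|e_1|\le|e_1(t_n)|+\Gamma_n,$$

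and hence

$$\limsup_{t\to\infty}|e_1|\le\frac{2}{1-\lambda}\,\limsup_{n\to\infty}\Gamma_n. \tag{20}$$

Outside $\mathcal A$, $\nu$ is the projection of $\dot q_d+\alpha e_1$ onto $[0,\bar w]$, an interval that contains $\dot q_d$. On $\mathcal A$, $\nu$ exceeds this projection by at most $w$. Thus (11) gives

$$|\dot e_1|\le|s|+\alpha|e_1|+w\,\mathbf 1_{\mathcal A}. \tag{21}$$

*Step 3: A bound for all cadences.* During $I_n$, the floor is positive over a distance of at most $\delta+2\ell\le3\delta$. With (17), this gives $\Gamma_n\le C\delta$. By (20) and (21), for all large $t$,

$$|e_1|\le C_1\delta,\qquad |\dot e_1|\le C\sqrt\delta.$$

*Step 4: Refinement.* Consider a late time at which the crank is within $\ell$ of the uncontrolled arc centered at $m_n$. Then $|q_d-m_n|\le(C_1+\frac32)\delta$ and $\omega_n\ge\omega_*-\sqrt\delta$. By (4) and Step 3,

$$\dot q_d+\alpha e_1\ge\omega_*-C_2\sqrt\delta.$$

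Let $K\triangleq2\max\{C_2,\ 2\sqrt{\phi(W)}\}$. If $\omega_*\le K\sqrt\delta$, then $\sqrt\delta\le(K+1)h$, and Step 3 proves (18).

Otherwise, $\mu\ge\omega_*/2\ge w$ at all such times. Hence $\mathcal A$ contains no late times, and $v_n\ge\max\{\omega_*/2,w\}$ for large $n$. Now (17) gives $\Delta_n\le Ch$ and $\Gamma_n\le Ch^2$. Since $h\le\sqrt\pi$, (20) and (21) prove (18). ∎

*Remark 2.* The cadence restriction cannot be removed for the controller of [1]. Take $M$ constant, $G=P=0$, $z(0)=0$, and $\dot q_d\equiv\omega$ with $0<M\omega^2<2c_d\delta$. That controller keeps $z=0$ in the first controlled arc, so the crank enters $\mathcal Q_u$ with velocity $\omega$. The disturbance $\tau_d=c_d$ stops it within a distance $M\omega^2/(2c_d)<\delta$. If $\tau_d=0$ afterward, the crank stays there and $e_1\to\infty$.

*Remark 3.* In the notation of [1], the equation that defines the ultimate Lyapunov level $\bar d$, together with convexity of the tangent, gives

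$$\sqrt{\bar d}\ge\frac{a_2^2+a_3^2}{8a_1}\,\Delta t_{max}^{off}.$$

At a fixed cadence $\omega$ and small $\delta$, the position bound of [1] is therefore at best of order $\delta/\omega$, while (18) is of order $(\delta/\omega)^2$.

## V. Performance Limits

In this section, a *causal controller* is any rule that selects $u(t)$ from the past of the motion, possibly from a set as in a Filippov feedback. The rule may use the exact functions $M,V,G,P,B$, the coefficient $c$, and the whole desired trajectory. Every closed-loop solution on $[0,t]$ is required to extend to $[0,\infty)$ under every admissible continuation of $(\tau_d,\Omega)$.

### A. Lower Bound on the Tracking Error

**Theorem 4.** *Fix the left-hand side of (1) and the constants $c_d$, $\bar\omega$, and $A$. There is a $\kappa>0$, independent of $\delta$, with the following property. Let $q_d$ satisfy Assumption 1, and let a causal controller keep $e_1$ bounded, from a given initial state, for all admissible $(\tau_d,\Omega)$. Then some admissible disturbance produces a solution with*

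$$\limsup_{t\to\infty}|e_1|\ge\kappa h^2.$$

*If $\dot q_d$ converges, the same solution also satisfies $\limsup_{t\to\infty}|\dot e_1|\ge\kappa h$.*

*Proof:* Let $\hat\omega\triangleq\omega_*+(1+2\sqrt A)\sqrt\delta$. The set $\mathcal N\triangleq\{n:\omega_n\le\omega_*+\sqrt\delta\}$ is infinite. For $n\in\mathcal N$, (4) shows that $\dot q_d\le\hat\omega$ whenever $|q_d-m_n|\le2\delta$.

Fix $\Omega=c_{\Omega1}$ and construct the disturbance in rounds. In each round, choose $n\in\mathcal N$ with $m_n$ beyond all angles reached so far. Apply $\tau_d=0$ until the crank first reaches $m_n$, which it must do because $e_1$ stays bounded. Let $t^*$ and $v\ge0$ be the time and velocity of arrival.

*Case 1: $H(v)>H(2\hat\omega)+\delta$.* Keep $\tau_d=0$. By Theorem 2, the crank covers the remaining $\delta/2$ of the arc with $\dot q>2\hat\omega$. Either $|e_1|>\delta$ at some time during this motion, or $\dot q_d\le\hat\omega<\dot q/2$ throughout, so that $e_1$ decreases by at least $\delta/4$. In both cases $|e_1|\ge\delta/8\ge h^2/8$ at some time.

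If $\dot q_d$ converges, its limit is $\omega_*$. In late rounds this motion then also has $|\dot e_1|\ge\hat\omega\ge h$.

*Case 2: $H(v)\le H(2\hat\omega)+\delta$.* Then $v\le\bar v$ for a constant $\bar v$ that depends only on $\phi$, $\bar\omega$, and $A$. Let $\Phi\triangleq\phi(\bar v+1)$. By (7), $v^2\le4\hat\omega^2+2\Phi\delta$, so $vh\le C_3\delta$ with $C_3$ independent of $\delta$ and $\omega_*$.

Let $\Lambda$ be a Lipschitz constant of $f$ in $(q,\dot q)$, for the 1-norm, on the set $|\dot q|\le\bar v+1$, $|\tau_d|\le c_d$. It is finite by periodicity. Since $h^2\le\delta<\pi$, there is a $\theta>0$, independent of $\delta$ and $\omega_*$, for which $T\triangleq\theta h$ satisfies

$$\Phi T<1,\qquad vT+\frac{\Phi T^2}{2}<\frac\delta2,\qquad \Lambda\Phi(T^2+2T)\le\frac{c_d}{c_M}. \tag{22}$$

Consider the continuations with $\tau_d=-c_d$ and with $\tau_d=c_d$ on $[t^*,t^*+T]$. By the first two conditions in (22), both stay inside the uncontrolled arc with $|\dot q|\le\bar v+1$ and $|\ddot q|\le\Phi$. The controller affects neither of them.

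Let $y$ be the first angle minus the second. Then $y(t^*)=\dot y(t^*)=0$ and $|y|+|\dot y|\le\Phi(T^2+2T)$, so

$$\ddot y\ge\frac{2c_d}{c_M}-\Lambda(|y|+|\dot y|)\ge\frac{c_d}{c_M}.$$

At time $t^*+T$, at least one continuation therefore has $|e_1|\ge c_dT^2/(4c_M)$, and at least one has $|\dot e_1|\ge c_dT/(2c_M)$. Select the former in odd rounds and the latter in even rounds.

End each round with one time unit of $\tau_d=0$, so that the rounds exhaust $[0,\infty)$. By causality, their concatenation is a closed-loop solution. It satisfies the claims with

$$\kappa=\min\left\{\frac18,\ \frac{c_d\theta^2}{4c_M},\ \frac{c_d\theta}{2c_M}\right\}.\qquad ∎$$

*Remark 4.* For a constant desired cadence $\omega\in(0,\bar\omega]$ and $\delta\le\bar\delta$, the best worst-case ultimate position error is thus of order $\min\{\delta^2/\omega^2,\ \delta\}$. Among controllers with bounded position error, the best cadence error is of order $\min\{\delta/\omega,\ \sqrt\delta\}$. The controller (12) attains both orders without an exact model or a preview of $q_d$.

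### B. Bounded and One-Sided Stimulation

Now suppose that $\underline u\le u\le\bar u$, where $\underline u\le0<\bar u$. The choice $\underline u=0$ describes muscles that can drive the crank but cannot brake it. A minimum cadence $\sigma>0$, which may be arbitrarily small, is prescribed.

**Assumption 2.** The joints are dissipative, in the sense that $P(q,\dot q)$ is nonincreasing in $\dot q$.

Define

$$E\triangleq\tfrac12M\dot q^2,\qquad E_\sigma(q)\triangleq\tfrac12M(q)\sigma^2,\qquad S(q,E)\triangleq\sqrt{2E/M(q)}.$$

While $\dot q\ge\sigma/2$, the angle can serve as the independent variable, and Property 8 gives

$$\frac{dE}{dq}=B\Omega u-\tau_d-F(q,E),\qquad F\triangleq G+cS-P(q,S). \tag{23}$$

For $E<E_\sigma/4$, redefine $F(q,E)\triangleq F(q,E_\sigma/4)+E-E_\sigma/4$. Then $F$ is locally Lipschitz in $E$, grows at most linearly, and tends to $\pm\infty$ as $E\to\pm\infty$, uniformly in $q$. By Assumption 2 and $c>0$, its slope in $E$ has a positive lower bound on every bounded range of $E$.

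The two extremal equations are

$$\frac{dE}{dq}=Bc_{\Omega1}\bar u-c_d-F(q,E), \tag{24a}$$

$$\frac{dE}{dq}=Bc_{\Omega1}\underline u+c_d-F(q,E). \tag{24b}$$

The first describes full stimulation against the heaviest load, and the second describes the least stimulation under the lightest load. Let $\Psi^+_{p,q}(x)$ and $\Psi^-_{p,q}(x)$ be the values at $q$ of the solutions of (24a) and (24b) with $E(p)=x$. They are defined for all $p$ and $q$, and they increase with $x$.

For $x$ and $y$ in a bounded set, the properties of $F$ show that these solutions are uniformly bounded for $q\ge p$. They also give a $\gamma>0$ such that

$$|\Psi^\pm_{p,q}(x)-\Psi^\pm_{p,q}(y)|\le e^{-\gamma(q-p)}|x-y|,\qquad q\ge p. \tag{25}$$

The period map of (24a) is thus a contraction of every sufficiently large interval $[-R,R]$ into itself. Hence (24a) has a unique $2\pi$-periodic solution $E^+$.

When $E^+\ge E_\sigma$ at all angles, define

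$$E^0(q)\triangleq\sup_{p\ge q}\Psi^+_{p,q}\big(E_\sigma(p)\big),\qquad E^-(q)\triangleq\sup_{p\le q}\Psi^-_{p,q}\big(E^0(p)\big), \tag{26}$$

and the mean cadences

$$\omega^\pm\triangleq2\pi\left(\int_0^{2\pi}\frac{dq}{S(q,E^\pm(q))}\right)^{-1}. \tag{27}$$

With the floor $\rho^0(q)\triangleq S(q,E^0(q))$, the counterpart of (12) is the relay

$$u\triangleq\begin{cases}\bar u&\text{if }\dot q<\max\{\dot q_d+\alpha e_1,\ \rho^0(q)\},\\ \underline u&\text{otherwise.}\end{cases} \tag{28}$$

**Proposition 2.** *Let Assumption 2 hold and let $E^+\ge E_\sigma$. Then $E^0$ and $E^-$ are Lipschitz and $2\pi$-periodic, $E^-\ge E^0\ge E_\sigma$, and*

$$\Psi^+_{p,q}\big(E^0(p)\big)\ge E^0(q),\qquad q\ge p. \tag{29}$$

*Moreover, let $\star\in\{+,-\}$ and $C_0,\gamma>0$. There is a constant $C$ such that every motion with $\dot q\ge\sigma$, from $q_1$ at time $t_1$ to $q_2$ at time $t_2$, has the following properties.*

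1. *If $E\ge E^\star-C_0e^{-\gamma(q-q_1)}$ on $[q_1,q_2]$, then $q_2-q_1\ge\omega^\star(t_2-t_1)-C$.*
2. *If $E\le E^\star+C_0e^{-\gamma(q-q_1)}$ on $[q_1,q_2]$, then $q_2-q_1\le\omega^\star(t_2-t_1)+C$.*

*Proof:* Periodicity and the lower bounds follow directly from (26). Monotonicity gives $E^0\le E^+$.

For each $p$, let $\xi_p(q)$ equal $\max\{E_\sigma(q),\Psi^+_{p,q}(E_\sigma(p))\}$ for $q\le p$, and $E_\sigma(q)$ for $q>p$. These functions lie between $E_\sigma$ and $E^+$. At almost every $q$, the derivative of $\xi_p$ is either that of $E_\sigma$ or the right-hand side of (24a) evaluated at $\xi_p$. The functions $\xi_p$ therefore have a common Lipschitz constant, which $E^0=\sup_p\xi_p$ inherits. The same argument applies to $E^-$, using the uniformly bounded forward solutions of (24b) and $E^0$ in place of $E_\sigma$.

By monotonicity, $x\ge E^0(p)$ holds exactly when $\Psi^+_{p,q}(x)\ge E_\sigma(q)$ for all $q\ge p$. A solution with this property at $p$ has it at every later angle, which proves (29).

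Finally,

$$t_2-t_1=\int_{q_1}^{q_2}\frac{dq}{S(q,E(q))}.$$

On $E\ge E_\sigma$, the function $1/S$ is decreasing and uniformly Lipschitz in $E$. The exponential term has integral at most $C_0/\gamma$. The integral of the periodic function $1/S(q,E^\star(q))$ differs from $(q_2-q_1)/\omega^\star$ by a bounded amount. These facts give both implications. ∎

**Theorem 5.** *Let Assumptions 1 and 2 hold, and fix the model (1) and the initial state. The following are equivalent.*

*(a) Some causal controller with $\underline u\le u\le\bar u$ keeps $\dot q\ge\sigma$ and $e_1$ bounded on $[0,\infty)$ for all admissible $(\tau_d,\Omega)$.*

*(b) $E^+\ge E_\sigma$, $\dot q(0)\ge\rho^0(q(0))$, and there is a constant $D$ such that, for all $t_2\ge t_1\ge0$,*

$$\omega^-(t_2-t_1)-D\ \le\ q_d(t_2)-q_d(t_1)\ \le\ \omega^+(t_2-t_1)+D. \tag{30}$$

*When (b) holds, the relay (28) achieves (a) and keeps $z$ bounded. If (30) holds with $\omega^-+\eta$ and $\omega^+-\eta$ in place of $\omega^-$ and $\omega^+$, for some $\eta>0$, then $z$ has an ultimate bound common to all initial states with $\dot q(0)\ge\rho^0(q(0))$.*

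*Proof:* *Necessity.* Assume (a) and take $\Omega=c_{\Omega1}$. Suppose a solution is continued from an angle $p$ with $\tau_d=c_d$. Whatever the input, comparison with (24a) gives

$$E_\sigma(q)\le E(q)\le\Psi^+_{p,q}(E(p)),\qquad q\ge p.$$

Letting $q\to\infty$ and using (25) and periodicity shows that $E^+\ge E_\sigma$. The same inequality shows that $E(p)\ge E^0(p)$. The disturbance can be switched to $c_d$ at any time, so $E\ge E^0$ along every such solution. In particular, $\dot q(0)\ge\rho^0(q(0))$.

With $\tau_d\equiv c_d$, (25) gives $E\le E^++C_0e^{-\gamma(q-q(0))}$. By Proposition 2,

$$q(t_2)-q(t_1)\le\omega^+(t_2-t_1)+C$$

for all $t_2\ge t_1\ge 0$. Since $e_1$ is bounded, the upper inequality in (30) follows.

With $\tau_d\equiv-c_d$, comparison with (24b) gives, whatever the input,

$$E(q)\ge\Psi^-_{p,q}(E(p))\ge\Psi^-_{p,q}(E^0(p)),\qquad q(0)\le p\le q.$$

For $p<q(0)$, the values $\Psi^-_{p,q(0)}(E^0(p))$ lie in a bounded set. Thus (25) yields

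$$\Psi^-_{p,q}(E^0(p))\le\Psi^-_{q(0),q}\big(E(q(0))\big)+C_0e^{-\gamma(q-q(0))}\le E(q)+C_0e^{-\gamma(q-q(0))}.$$

Taking the supremum over all $p\le q$ gives $E\ge E^--C_0e^{-\gamma(q-q(0))}$. Proposition 2 and boundedness of $e_1$ give the lower inequality in (30).

*Sufficiency.* Assume (b) and apply (28). If the crank ever fell below the floor, there would be an interval $(q_1,q_2]$ on which $\sigma/2\le\dot q<\rho^0$, with $E(q_1)=E^0(q_1)$. There $u=\bar u$, so comparison with (24a) and then (29) would give $E(q_2)\ge E^0(q_2)$, a contradiction. Hence $\dot q\ge\rho^0\ge\sigma$.

The input is bounded and $F\to\infty$, so there is a constant $\bar E$ with $dE/dq\le-1$ whenever $E\ge\bar E$. Solutions therefore exist for all time, and $|\dot e_1|\le\alpha r$ for some constant $r$. Write $q_i\triangleq q(t_i)$.

Suppose $e_1>r$ on $(t_1,t_2]$. Then $e_2>0$ and $u=\bar u$, so

$$E(q)\ge\Psi^+_{q_1,q}(E(q_1))\ge E^+(q)-C_0e^{-\gamma(q-q_1)}.$$

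Proposition 2 and (30) give $e_1(t_2)-e_1(t_1)\le D+C$.

Suppose instead that $e_1<-r$ on $(t_1,t_2]$. Then $e_2<0$, and $u=\underline u$ wherever $E>E^0$. Fix $q\in[q_1,q_2]$. If $E=E^0$ somewhere in $[q_1,q]$, let $p$ be the last such angle. Comparison with (24b) gives

$$E(q)\le\Psi^-_{p,q}(E^0(p))\le E^-(q).$$

If there is no such angle, then

$$E(q)\le\Psi^-_{q_1,q}(E(q_1))\le\Psi^-_{q_1,q}(E^0(q_1))+C_0e^{-\gamma(q-q_1)}\le E^-(q)+C_0e^{-\gamma(q-q_1)}.$$

Proposition 2 and (30) now give $e_1(t_1)-e_1(t_2)\le D+C$. Combining the two cases,

$$|e_1(t)|\le\max\{|e_1(0)|,r\}+D+C,\qquad t\ge0.$$

*Ultimate bound.* After a finite time $E\le\bar E$, so $r$ and $C$ can then be chosen independently of the initial state. With the margin $\eta$, both increments above are at most $D+C-\eta(t_2-t_1)$. Hence $|e_1|\le r$ at some later time, and $|e_1|\le r+D+C$ from then on. ∎

*Remark 5.* Given the first two conditions in (b), a constant cadence $\omega$ can be tracked in the sense of (a) if and only if $\omega^-\le\omega\le\omega^+$. A varying cadence may leave this interval, as long as the accumulated excess stays bounded as in (30).

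*Remark 6.* The relay uses the model only through its floor. The sufficiency proof needs only that $E^0$ is Lipschitz, periodic, at least $E_\sigma$, and satisfies (29). These properties imply $E^+\ge E_\sigma$ by (25).

Such a floor can be built from the known bounds alone. Let $H(\rho^0)$ rise linearly from $H(\sigma)$ to $H(\sigma)+\delta$ along each controlled arc and fall back linearly along each uncontrolled arc. Suppose that

$$g_0\bar u\ge\frac{\pi}{\pi-\delta}\,\phi\Big(H^{-1}\big(H(\sigma)+\delta\big)\Big).$$

On this floor and under full stimulation, $dH(\dot q)/dq=\ddot q/\phi(\dot q)$ is at least $\delta/(\pi-\delta)$ in $\mathcal Q_c$ and at least $-1$ in $\mathcal Q_u$. These are the slopes of $H(\rho^0)$, so (29) holds by comparison. A single relay therefore serves every rider that satisfies Properties 1–8 and Assumption 2. It gives bounded tracking whenever the motion starts on or above this floor and (30) holds for that rider, with $\omega^-$ computed from this floor.

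## VI. Conclusion

For the switched model of [1] with a signed, unconstrained input, a cadence floor removes the RDT condition, the critical velocity assumption, and the error-dependent cadence restrictions. Under the gain conditions (16), every trajectory that satisfies Assumption 1 is tracked from the controlled region with ultimate position and cadence errors $O(h^2)$ and $O(h)$. The first order is optimal among causal controllers. The second is optimal among controllers with bounded position error when the desired cadence converges.

With bounded or one-sided stimulation, a known rider with dissipative joints, and a prescribed minimum cadence, the possibility of robust bounded tracking is decided by one floor and two mean cadences. A relay achieves it whenever any causal controller can.

The constants in Theorems 3 and 4 have not been optimized, and the smallest error under input constraints has not been determined. The results are theoretical, and the model omits muscle activation delay. These questions and experimental evaluation are left for future work.
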